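# Short Proofs of Constant Integrality Gaps for Unsplittable Flow on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Unsplittable Flow Problem on a Path* (UFPP), each of $n$ tasks asks for a fixed amount of capacity along a subpath, and we seek a set of tasks of maximum weight that fits within the edge capacities. As usual, every task is assumed to fit on its own. The standard LP has integrality gap $\Omega(n)$. Anagnostopoulos, Grandoni, Leonardi, and Wiese [IPCO 2013] gave two formulations with constant gap. We give short, self-contained proofs of both results.

For unit weights, we show that their LP, which adds $O(n^2)$ constraints to the standard one, has gap less than 29. The main step consists of two applications of the greedy algorithm for intervals.

For arbitrary nonnegative weights and every fixed $\varepsilon>0$, we give an extended formulation of polynomial size with gap at most $2+\varepsilon$, where their bound is $7+\varepsilon$. Its constraints do not depend on the weights, and it is built from a single dynamic program over subpaths.

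## 1 Introduction

An instance of the *Unsplittable Flow Problem on a Path* (UFPP) consists of a path with edges $1,\dots,m$ and capacities $u_e>0$, together with a set $\mathcal T$ of $n$ tasks. Task $i$ has a subpath $P_i$, a demand $d_i>0$, and a weight $w_i\ge0$. We write $\mathcal T_e$ for the set of tasks that use edge $e$, and $d(S)$, $w(S)$ for the total demand and weight of a set $S$. The set $S$ is *feasible* if $d(S\cap\mathcal T_e)\le u_e$ for all $e$, and we look for a feasible set of maximum weight. The instance is *unweighted* if $w_i=1$ for all $i$.

The *bottleneck capacity* of task $i$ is $b_i:=\min_{e\in P_i}u_e$, and we fix an edge $e_i\in P_i$ that attains it. We assume $d_i\le b_i$, since any other task can be discarded. Task $i$ is *$\delta$-large* if $d_i>\delta b_i$, and *$\delta$-small* otherwise.

The standard relaxation is

$$\mathrm{LP}_{\mathrm{UFPP}}:=\Big\{\max\sum_i w_ix_i\ :\ \sum_{i\in\mathcal T_e}d_ix_i\le u_e\ \ \forall e;\quad 0\le x_i\le1\ \ \forall i\Big\}.$$

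Large tasks can make its integrality gap $\Omega(n)$ [4]. Anagnostopoulos et al. [1] showed two ways to repair this. In the unweighted case, $O(n^2)$ additional constraints make the gap constant [1, Theorem 2]. In the weighted case, there is an extended formulation of polynomial size with gap $7+\varepsilon$ [1, Theorem 5].

### 1.1 Our Contribution

We reprove both theorems. We use only two outside facts, both from textbooks (see [14]):

- Given finitely many intervals, the greedy algorithm finds a pairwise disjoint subfamily and equally many points that together meet all the intervals.
- A 0/1 matrix with consecutive ones in each column is totally unimodular.

**Unweighted UFPP.** The difficult step in [1] is to bound the gap of the independent set LP for certain rectangles associated with the tasks. That proof improves an independent set iteratively and attaches up to ten points to each of its members. It then sorts the rectangles that miss these points into three types and shows that each type induces an interval graph. The resulting bound is 13.

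We run the greedy algorithm for intervals horizontally and then vertically (see Section 2). This directly gives a set of points meeting all rectangles, and three independent sets whose total size is at least the number of points. The bound becomes 3.

**Weighted UFPP.** The formulation in [1] follows the algorithm of Bonsma et al. [3]. It needs three classes of tasks, a 4-coloring theorem and a geometric dynamic program for the largest class, and a further family of dynamic programs for the middle class.

We use two classes and one dynamic program (see Section 3). Each edge receives a label, which lists a constant number of tasks and reserves capacity for the others. A short sampling argument shows that every feasible set of large tasks can be labeled after deleting an $\varepsilon$-fraction of it. The dynamic program splits a subpath at the edge with the smallest reservation. Written as an LP, it gives a gap of $2+\varepsilon$ and a matching rounding procedure (see Section 4).

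### 1.2 Preliminaries and Related Work

Among consecutive edges used by the same tasks, only one of least capacity matters, and unused edges can be contracted. Hence we assume $m\le2n$.

Chekuri et al. [6] introduced rank constraints for UFPP and asked whether they give a constant gap. The unweighted case was answered in [1]. For small tasks the standard LP already suffices [6, 7]. Our Lemma 2 is the grouping argument behind those results, which goes back to Kolliopoulos and Stein [12]. The rectangles and Lemma 1 are due to Bonsma et al. [3]. We include proofs of both lemmas.

Theorem 1 is closest to the work of Chepoi and Felsner [8] and Correa et al. [9] on rectangles that meet a monotone curve. They obtain the factor 3 when the curve meets the upper side of every rectangle, and the idea of piercing the projections comes from [9]. Our argument allows an arbitrary capacity profile.

Zerbib [16] recently proved that the unweighted independent set LP has constant gap for *all* families of axis-parallel rectangles, and Fan and Kang [10] obtained the constant 1280. Zerbib also reports an extension to weights by Gajjala, Raman, and Ray, which implies that the LP of Section 2 has constant gap with weights as well. We neither use nor reprove these results. The general arguments in [10, 16] rest on multiscale decompositions and are much longer than Section 2.1.

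The authors of [1] later gave a PTAS for large tasks and a $(2+\varepsilon)$-approximation for UFPP [2], and a PTAS for UFPP is now known [11]. From [2] we take the idea that a deleted task can pay for all tasks of much smaller bottleneck capacity. Lemmas 3 and 4 and the final count in Lemma 5 adapt their Lemmas 5 and 7. Their algorithm spreads deleted tasks over all heights, so as to form a maze that its dynamic program traverses. We need a deletion only among the few highest tasks of each edge, and no maze.

The sampling in Lemma 5 is a one-round form of quasi-uniform sampling [15, 5]. Writing a dynamic program as a flow LP is due to Martin et al. [13], and [1] applied it to UFPP.

## 2 Integrality Gap for Unweighted UFPP

Let $\ell_i:=b_i-d_i$. The *rectangle* of task $i$ is $R_i:=P_i\times(\ell_i,b_i]$, so a *point* is a pair $(e,h)$ of an edge and a height. A set of tasks is *independent* if its rectangles are pairwise disjoint.

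**Lemma 1.** *Every independent set is feasible. In a feasible set of $1/2$-large tasks, no point lies in more than four rectangles.*

*Proof.* The tasks of an independent set that use $e$ occupy disjoint intervals of lengths $d_i$ inside $(0,u_e]$. This proves the first claim.

Suppose that five rectangles of a feasible set of $1/2$-large tasks contain $(e,h)$. Three of them have $e_i\le e$, or three have $e_i\ge e$. Among these three, let $j$ have its bottleneck edge closest to $e$. The other two then use $e_j$, and each has demand $d_i>b_i/2\ge h/2$. So the load on $e_j$ exceeds $d_j+h>d_j+\ell_j=u_{e_j}$, a contradiction. ∎

Let $\mathcal T_{\rm large}$ be the set of $1/2$-large tasks. The relaxation $\mathrm{LP}^+_{\mathrm{UFPP}}$ of [1] consists of $\mathrm{LP}_{\mathrm{UFPP}}$, including the bounds $x_i\le 1$, and the constraints

$$\sum_{i\in\mathcal T_{\rm large}:\ p\in R_i}x_i\le4\qquad\text{for every point }p.\tag{1}$$

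They are valid by Lemma 1. A point can be raised to the next height of the form $b_j$ without leaving any rectangle, so the $O(n^2)$ points $(e,b_j)$ suffice. The open rectangles used in [1] give the same constraints.

The next lemma handles the small tasks, both here and in Section 4.

**Lemma 2.** *Fix rationals $0<\delta<1$ and $\rho>1$ and an integer $s\ge1$ such that*

$$\lambda:=\frac1\rho\Big(1-\delta-\frac{\delta\rho}{\rho^s-1}\Big)>0 .$$

*Given a solution $x$ of $\mathrm{LP}_{\mathrm{UFPP}}$, one can find in polynomial time a feasible set of weight at least $\frac{\lambda}{s}\sum_{i\ \delta\text{-small}}w_ix_i$.*

*Proof.* For $j\in\mathbb Z$, let $G_j$ be the group of $\delta$-small tasks with $\rho^j\le d_i<\rho^{j+1}$. The system

$$y\in[0,1]^{G_j},\qquad \sum_{i\in G_j\cap\mathcal T_e}y_i\le\Big\lceil\lambda\sum_{i\in G_j\cap\mathcal T_e}x_i\Big\rceil\quad\forall e$$

is totally unimodular and is satisfied by $y_i=\lambda x_i$. An optimal vertex is therefore the incidence vector of a set $S_j\subseteq G_j$ with $w(S_j)\ge\lambda\sum_{i\in G_j}w_ix_i$. If $D_{j,e}$ is the largest demand in $G_j\cap\mathcal T_e$ (zero if there is none), then

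$$d(S_j\cap\mathcal T_e)\le\rho\lambda\sum_{i\in G_j\cap\mathcal T_e}d_ix_i+D_{j,e}.$$

Let $S$ be the union of the sets $S_j$ over the residue class of $j$ modulo $s$ that gives the largest weight. Then $S$ has the required weight.

Consider an edge $e$ used by $S$, and let $j$ be the largest index in this residue class with $D_{j,e}>0$. Then $\rho^j\le D_{j,e}\le\delta u_e$, and so $D_{j-ts,e}\le\rho^{1-ts}\delta u_e$ for $t\ge1$. Summing over the groups gives

$$d(S\cap\mathcal T_e)\le\Big(\rho\lambda+\delta+\frac{\delta\rho}{\rho^s-1}\Big)u_e=u_e.\qquad∎$$

### 2.1 A Greedy Algorithm for Large Tasks

The algorithm works for any set of tasks and has two steps.

1. Apply the greedy algorithm to the paths $P_i$. It returns a set $I_0$ of tasks with disjoint paths and a set $F$ of $|I_0|$ edges that meets every path. Assign each task $i$ to an edge of $F\cap P_i$ closest to $e_i$.
2. For each $f\in F$, apply the greedy algorithm to the intervals $(\ell_i,b_i]$ of the tasks assigned to $f$. It returns a set $J_f$ of tasks with disjoint intervals, and $|J_f|$ points $(f,h)$ that meet the rectangles of all tasks assigned to $f$.

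Let $Q$ be the set of all points found in the second step. It meets every rectangle.

**Theorem 1.** *For any set of UFPP tasks, one can compute in polynomial time an independent subset $I$ and a set $Q$ of at most $3|I|$ points that meets the rectangles of all these tasks.*

*Proof.* Order each $J_f$ from bottom to top. If $j\in J_f$ is not the lowest member, let $g_j$ be the bottleneck edge of the member immediately below it. Then

$$u_{g_j}\le\ell_j<b_j .$$

Hence $j$ does not use $g_j$, and in particular $g_j\neq f$. Put $j$ into $I_{\rm left}$ if $g_j<f$, and into $I_{\rm right}$ if $g_j>f$. At most one task of each $J_f$ is left out, so

$$|Q|\le|I_0|+|I_{\rm left}|+|I_{\rm right}|.$$

The set $I_0$ is independent. We show that $I_{\rm right}$ is independent too; the proof for $I_{\rm left}$ is symmetric.

Two tasks of the same $J_f$ have disjoint rectangles. So let $j\in J_f$ and $j'\in J_{f'}$ belong to $I_{\rm right}$, with $f<f'$. The task below $j$ has bottleneck edge $g_j$ and was assigned to $f$. If $f'\le g_j$, then $f'$ would lie on its path and be closer to $g_j$ than $f$ is. Hence $f<g_j<f'$.

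The path $P_j$ contains $f$ but not $g_j$, so it lies to the left of $g_j$. The path $P_{j'}$ contains $f'$, so if it meets $P_j$ then it contains $g_j$. In that case $b_{j'}\le u_{g_j}\le\ell_j$. Thus $R_j$ and $R_{j'}$ are disjoint.

Let $I$ be the largest of the three independent sets. ∎

**Theorem 2.** *On unweighted instances, the integrality gap of $\mathrm{LP}^+_{\mathrm{UFPP}}$ is less than 29.*

*Proof.* Let $x$ be a solution of the LP, and let $\mathrm{OPT}$ be the largest size of a feasible set. Apply Theorem 1 to $\mathcal T_{\rm large}$ and sum (1) over $p\in Q$. Since $I$ is feasible,

$$\sum_{i\in\mathcal T_{\rm large}}x_i\le4|Q|\le12|I|\le12\,\mathrm{OPT}.$$

Lemma 2 with $(\delta,\rho,s)=(1/2,2,3)$ has $\lambda=5/28$. So the other tasks contribute at most $16.8\,\mathrm{OPT}$. ∎

We may instead let $\mathcal T_{\rm large}$ consist of the $3/4$-large tasks and use $(\delta,\rho,s)=(3/4,2,4)$. The bound is then $12+160/3<66$. The rank constraints of [6] bound $\sum_{i\in B}x_i$ by the largest size of a feasible subset of $B$, for every set $B$ of $3/4$-large tasks sharing an edge. By Lemma 1 they imply (1). So the rank LP also has gap less than 66 on unweighted instances.

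## 3 A Dynamic Program for Large Tasks

Fix rationals $\varepsilon,\delta\in(0,1)$. From now on, *large* means $\delta$-large. Let $k$ be the least positive integer with $2k(1-\varepsilon/2)^k\le\varepsilon/2$, and let $K:=k+4/\delta^2$.

A *label* on edge $e$ is a triple $(e,h,A)$. Its *threshold* $h$ belongs to $\{0\}\cup\{\delta b_i/2:i\in\mathcal T\}$. The set $A$ consists of at most $K$ large tasks that use $e$ and have $b_i>h$. We require

$$d(A)+2h\le u_e .$$

In particular $h<u_e$. A *labeling* of a set $S$ of large tasks gives each edge $e$ a label $(e,h_e,A_e)$ such that

$$A_e=\{i\in S\cap\mathcal T_e:\ b_i>h_e\}.\tag{2}$$

Since $h_{e_i}<u_{e_i}=b_i$, a task $i$ belongs to $S$ if and only if it belongs to $A_{e_i}$.

The term $2h$ reserves capacity for the tasks that the label does not list. The next two lemmas show that this is enough.

**Lemma 3.** *Let $h\ge0$, and suppose that $S$ respects the capacity of every edge of capacity at most $h$. Then on any edge $e$, the tasks of $S\cap\mathcal T_e$ with $b_i\le h$ have total demand at most $2h$.*

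*Proof.* Each such task uses the nearest edge of capacity at most $h$ to the left of $e$, or the nearest one to the right, where $e$ itself counts for both sides. Each of these edges has load at most $h$. ∎

**Lemma 4.** *A set $S$ that has a labeling is feasible.*

*Proof.* Otherwise, let $e$ be an overloaded edge of least capacity. Since $h_e<u_e$, Lemma 3 applies with $h=h_e$. By (2), the load on $e$ is at most $d(A_e)+2h_e\le u_e$, a contradiction. ∎

Conversely, a feasible set has a labeling once a few tasks are deleted.

**Lemma 5.** *Every feasible set $S$ of large tasks has a random subset $S'$ such that $S'$ always has a labeling and $\Pr[i\in S']\ge1-\varepsilon$ for all $i\in S$.*

*Proof.* Order $S$ by decreasing $b_i$, breaking ties in a fixed way. For each edge $e$ used by at least $k$ tasks of $S$, let $H_e$ consist of the first $k$ of them. Let $\mathcal H$ be the family of distinct sets $H_e$. We first delete a task from every member of $\mathcal H$, and then define the labels.

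Let $U\subseteq S$ be nonempty. If $H_e\subseteq U$, then $H_e$ consists of the first $k$ tasks of $U\cap\mathcal T_e$. The set $U\cap\mathcal T_e$ changes only at endpoints of tasks of $U$, so it takes at most $2|U|$ nonempty values. Hence $U$ contains at most $2|U|$ members of $\mathcal H$, and some task of $U$ lies in at most $2k$ of them.

Starting from $U=S$, pick such a task, make it *responsible* for those at most $2k$ sets, remove it from $U$, and repeat. Every member of $\mathcal H$ gets a responsible task, namely the first of its tasks to be picked.

Now mark each task of $S$ independently with probability $\varepsilon/2$. Delete a task if it is marked, or if it is responsible for a set with no marked task. Let $S'$ be the set of remaining tasks. Every member of $\mathcal H$ loses a task, and each task is deleted with probability at most

$$\varepsilon/2+2k(1-\varepsilon/2)^k\le\varepsilon .$$

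We now choose the thresholds and let (2), applied to $S'$, define the sets $A_e$. If fewer than $k$ tasks of $S$ use $e$, then $h_e:=0$ gives a label. Otherwise let $b:=\min_{i\in H_e}b_i$ and $h_e:=\delta b/2$. A deleted task of $H_e$ has demand more than $\delta b=2h_e$, so

$$d(A_e)+2h_e\le d(S\cap\mathcal T_e)\le u_e .$$

The tasks of $A_e\setminus H_e$ satisfy $\delta b/2<b_i\le b$. Each has demand more than $\delta^2b/2$, and by Lemma 3 their total demand is at most $2b$. Therefore $|A_e|\le k+4/\delta^2=K$. ∎

It remains to optimize over labelings. Two labels $(e,h,A)$ and $(e',h',A')$ *agree* if every task that uses both $e$ and $e'$ and has $b_i>\max\{h,h'\}$ belongs to both of $A,A'$ or to neither. The labels of a labeling agree pairwise. Conversely, pairwise agreeing labels, one on each edge, satisfy (2) with $S=\bigcup_eA_e$.

Add unused edges $0$ and $m+1$, each with a single label that has threshold $0$ and no tasks. The dynamic program is as follows.

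- A *state* is a pair $(\alpha,\beta)$ of agreeing labels on edges $p<q$. It is *terminal* if $q=p+1$. The *root* is the state on the edges $0$ and $m+1$.
- A *choice* at $(\alpha,\beta)$ is a triple $(\alpha,\gamma,\beta)$, where $\gamma$ is a label on an edge strictly between $p$ and $q$. The label $\gamma$ must agree with $\alpha$ and $\beta$, and its threshold must be at least both of theirs. The choice *leads to* the states $(\alpha,\gamma)$ and $(\gamma,\beta)$.
- A *run* from a terminal state is empty. A run from any other state consists of a choice there, followed by a run from each of the two states it leads to.

A run from a state on $p<q$ puts exactly one label on each edge strictly between them.

**Lemma 6.** *The runs from the root produce exactly the labelings.*

*Proof.* Given a labeling, always split at an interior edge of least threshold. Then in every state reached, the interior thresholds are at least those at the two ends, so every choice is allowed.

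Conversely, consider a run from a state on $p<q$. Thresholds never decrease along the recursion, so its interior thresholds are at least $h_p$ and $h_q$. We show by induction on $q-p$ that its labels on $p,\dots,q$ agree pairwise. This is clear for a terminal state.

Let the first choice be on edge $r$. By induction, we only need to check pairs of edges $e<r<f$. The labels on $p$ and $q$ agree by the definition of a state. For any other such pair, $e$ or $f$ is interior to one of the two new states, so $\max\{h_e,h_f\}\ge h_r$. A task that uses $e$ and $f$ and has $b_i>\max\{h_e,h_f\}$ therefore uses $r$ and has $b_i>h_r$. By induction,

$$i\in A_e\iff i\in A_r\iff i\in A_f .\qquad∎$$

## 4 Integrality Gap for Weighted UFPP

Let $\varepsilon\le1/4$ and $\delta:=\varepsilon^2$. Discard the states from which there is no run, and all choices that involve them. The root remains, because the empty set has a labeling.

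A choice with middle label $(e,h,A)$ *selects* the tasks $i\in A$ with $e_i=e$. By (2) and Lemma 6, a run from the root selects each task of its labeled set exactly once, and selects no other task.

We introduce a variable $y_C\ge0$ for each choice $C$. Let $\mathrm{out}(\sigma)$ be the sum of $y_C$ over the choices at state $\sigma$, and let $\mathrm{in}(\sigma)$ be the sum over the choices that lead to $\sigma$. Note that $\mathrm{in}(\mathrm{root})=0$. The formulation $\mathrm{LP}^{\varepsilon}_{\mathrm{UFPP}}$ consists of $\mathrm{LP}_{\mathrm{UFPP}}$ and the constraints

$$\mathrm{out}(\mathrm{root})=1,\qquad \mathrm{out}(\sigma)=\mathrm{in}(\sigma)\quad\text{for all other nonterminal states }\sigma,\tag{3}$$

$$(1-\varepsilon)\,x_i\le\sum_{C\text{ selects }i}y_C\qquad\text{for all large tasks }i.\tag{4}$$

The weights occur only in the objective $\sum_iw_ix_i$.

**Theorem 3.** *For every fixed rational $\varepsilon\in(0,1/4]$, the program $\mathrm{LP}^{\varepsilon}_{\mathrm{UFPP}}$ has $n^{O(1/\varepsilon^4)}$ variables and constraints, and can be constructed in polynomial time. A vector $x\in\{0,1\}^n$ extends to a solution if and only if it represents a feasible set. For all nonnegative weights, the integrality gap is at most $2+6\varepsilon$, and a feasible set within this factor of the LP optimum can be found in polynomial time.*

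*Proof.* There are at most $(m+2)(n+1)^{K+1}$ labels, where $K=O(1/\varepsilon^4)$. States and choices are pairs and triples of labels. This gives the size bound and the construction.

If $x\in\{0,1\}^n$ extends to a solution, then it satisfies the capacity constraints. Conversely, let $x$ represent a feasible set. Apply Lemma 5 to the large tasks of this set, and use Lemma 6 to obtain a random run from the root. Let $y_C$ be the probability that the run makes choice $C$. The incidence vector of every run satisfies (3), so $y$ does too. The right-hand side of (4) equals $\Pr[i\in S']$, so (4) holds.

Now let $(x,y)$ be any solution. Let $w(C)$ be the weight of the tasks that $C$ selects, and let $t(\sigma)$ be the largest total weight of a run from $\sigma$. Then $t$ vanishes on terminal states. On the other states it is computed in polynomial time from

$$t(\alpha,\beta)=\max_{C=(\alpha,\gamma,\beta)}\big\{w(C)+t(\alpha,\gamma)+t(\gamma,\beta)\big\}.$$

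By Lemmas 4 and 6, an optimal run from the root gives a feasible set $S_1$ of weight $t(\mathrm{root})$.

Every choice $C=(\alpha,\gamma,\beta)$ satisfies $w(C)\le t(\alpha,\beta)-t(\alpha,\gamma)-t(\gamma,\beta)$. Multiplying by $y_C$, summing, and using (4) and (3), we get

$$(1-\varepsilon)\sum_{i\text{ large}}w_ix_i\ \le\ \sum_Cw(C)\,y_C\ \le\ \sum_\sigma t(\sigma)\big(\mathrm{out}(\sigma)-\mathrm{in}(\sigma)\big)\ =\ w(S_1).$$

Lemma 2 with $(\delta,\rho,s)=(\varepsilon^2,1+\varepsilon,1)$ has $\lambda=1-2\varepsilon$. It gives a feasible set $S_2$ with $w(S_2)\ge(1-2\varepsilon)\sum_{i\text{ small}}w_ix_i$. Altogether,

$$\sum_iw_ix_i\le\frac{w(S_1)}{1-\varepsilon}+\frac{w(S_2)}{1-2\varepsilon}\le(2+6\varepsilon)\max\{w(S_1),w(S_2)\}.\qquad∎$$

Rescaling $\varepsilon$ gives a gap of $2+\varepsilon$, and in particular Theorem 5 of [1].

The auxiliary variables can also be taken integral. If $2/\varepsilon$ is an integer, all probabilities in Lemma 5 are multiples of $(\varepsilon/2)^n$. After $y$ is scaled by $(2/\varepsilon)^n$, a number of polynomial length, every feasible set extends to a solution in which all variables are integers.
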